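# Optimal Hoeffding-like Inequalities for Sampling without Replacement from a Symmetric Population

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample of size $n\le N/2$ is drawn without replacement from a symmetric population of $N$ numbers in $[-b,b]$ with variance $\sigma^2$. Put $m=N\sigma^2/(2b^2)$. For independent draws, the Laplace transform of the sample sum is maximized by the law on $\{-b,0,b\}$. We prove that, for integer $m<\lfloor N/2\rfloor$, this remains true without replacement, at every argument of the transform, if and only if $n\le m$ and $6n(N-n)\le N(N+1)$. The second condition admits sampling fractions up to 21.1%. Under the two conditions we obtain a tail bound which is also valid for non-integer $m$. For $n\ge2$ and arbitrary values of the other parameters, we show that every maximizing population lies in a set $\{-a,0,a\}$, apart from at most one pair of items. Here $a$ may be smaller than $b$.

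**Keywords—** Auditing, finite populations, sampling without replacement, Hoeffding inequalities, symmetry, extremal populations.

## 1 Motivation

An auditor estimates the total error in a ledger from a sample of its items. Bentkus, Geuze and van Zuijlen [4] considered the case where overstatements and understatements of each size are equally frequent. Given the variance and a bound $b$ on the errors, they showed that the law on $\{-b,0,b\}$ maximizes the Laplace transform, and they computed the resulting tail bound. Sason [11] obtained the same bound for conditionally symmetric martingales.

The draws in [4] are independent, but an auditor does not inspect the same item twice. We therefore ask which symmetric *ledger* is the worst one for a sample drawn without replacement.

By Hoeffding's comparison theorem [8, Theorem 4], the bound of [4] remains valid, but it ignores the size of the ledger. Serfling [12] introduced a finite population correction. Bardenet and Maillard [2] improved it and brought in the variance; see [10, 13] for recent developments. These results do not identify a worst population of given variance. When only the mean and the range are given, a worst population is found by majorization [9, 6], and a related argument applies to the absolute deviation [1]. However, two different populations with the same mean and variance are never comparable by majorization. We know of no earlier solution with the variance prescribed.

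We find that the three-point law stays extremal up to two sharp limits on the sample size. Beyond either limit, a ledger with more numerous but smaller errors can be worse.

## 2 Notation and presentation

Fix $N\ge2$ and $b>0$, and put $M=\lfloor N/2\rfloor$.

**Definition 2.1** *A population of $N$ real numbers is symmetric if it consists of $M$ pairs $\pm x_1,\dots,\pm x_M$ with $x_j\ge0$, and one further zero when $N$ is odd.*

Let $\mathcal P$ be the class of symmetric populations with all $x_j\le b$ and with variance $\frac2N\sum x_j^2=\sigma^2$. We write
$$m=\frac{N\sigma^2}{2b^2}=\sum_{j=1}^M\frac{x_j^2}{b^2},$$
and assume $0<m\le M$. If $m$ is an integer, then $\mathcal P$ contains the *three-point population*, made of $m$ pairs $\pm b$ and $N-2m$ zeros.

Let $S$ be the sum of a simple random sample of size $n$, drawn without replacement. The remaining items sum to $-S$, so the sizes $n$ and $N-n$ give the same law. We assume throughout that $1\le n\le N/2$.

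As in [4, 8], we start from
$$\mathbb P\{S\ge nt\}\le e^{-hnt}\,\mathbb Ee^{hS},\qquad h\ge0, \tag{1}$$
and try to lose nothing afterwards. Put $u_j=\cosh(hx_j)-1$. The number $\binom Nn\mathbb Ee^{hS}$ is the coefficient of $z^n$ in the product of $1+ze^{hx}$ over all items $x$. The $j$-th pair contributes the factor $(1+z)^2+2zu_j$. Hence
$$\mathbb Ee^{hS}=\sum_{l=0}^nc_l\,e_l(u_1,\dots,u_M),\qquad c_l=2^l\binom{N-2l}{n-l}\Big/\binom Nn, \tag{2}$$
where $e_l$ is the $l$-th elementary symmetric polynomial. Define, for real $m$,
$$G(h)=\sum_{l=0}^nc_l\binom ml(\cosh(bh)-1)^l,\qquad H_{N,n}(t)=\inf_{h\ge0}e^{-hnt}G(h).$$
For integer $m$, the function $G$ is the Laplace transform of $S$ under the three-point population.

**Theorem 2.1** *Consider the conditions*
$$n\le m\qquad\text{and}\qquad 6n(N-n)\le N(N+1). \tag{3}$$

*(i) If (3) holds, then every population in $\mathcal P$ satisfies*
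$$\mathbb Ee^{hS}\le G(h)\quad(h\in\mathbb R),\qquad\qquad\mathbb P\{S\ge nt\}\le H_{N,n}(t)\quad(t\ge0).$$
*For $h\ne0$, equality holds in the first inequality only for the three-point population.*

*(ii) If $m$ is an integer, $m<M$, and either condition in (3) fails, then $\mathbb Ee^{hS}>G(h)$ for some population in $\mathcal P$ and some $h>0$.*

The restriction $m<M$ excludes only the case where $\mathcal P$ has a single member.

To treat the remaining sample sizes, take $a\in[b\sqrt{m/M},\,b]$ and put
$$k=\lfloor mb^2/a^2\rfloor,\qquad a'=\sqrt{mb^2-ka^2}.$$
Let $P_a\in\mathcal P$ consist of $k$ pairs $\pm a$, one pair $\pm a'$ if $a'>0$, and zeros. With $U=\cosh(ah)-1$, its Laplace transform is
$$G_a(h)=1+\sum_{l=1}^nc_l\left[\binom klU^l+(\cosh(a'h)-1)\binom k{l-1}U^{l-1}\right].$$

**Theorem 2.2** *Let $2\le n\le N/2$ and $h\neq0$. Every population maximizing $\mathbb Ee^{hS}$ over $\mathcal P$ equals $P_a$, where $a$ is its largest item. Thus*
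$$\max_{\mathcal P}\mathbb Ee^{hS}=\max_{b\sqrt{m/M}\le a\le b}G_a(h).$$
*If $n>m$ and $6n(N-n)\le N(N+1)$, then $a\ge b\sqrt{m/n}$. If $n=M$, then $a=b\sqrt{m/M}$, so that all the pairs have the same size.*

Together with (1), Theorem 2.2 gives the best bound which the exponential method can give uniformly over $\mathcal P$ with a common $h$.

## 3 Discussion of the Result

The first condition in (3) says that the sample is no larger than the number of overstated items in the three-point ledger. The second holds whenever
$$\frac nN\le\frac{3-\sqrt3}{6}=0.2113\ldots,$$
and this fraction is asymptotically the largest possible. The expression $N(N+1)-6n(N-n)$ is classical, from the kurtosis of the hypergeometric law. The necessity of (3) is elementary. The substance of Theorem 2.1 is that a condition coming from $h\to0$ and a condition coming from $h\to\infty$ together control every $h$.

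Since (2) increases in each $x_j$, the auditor needs only an upper bound for the variance.

The bound of [4] is
$$H_n(t,\sigma^2,b)=\inf_{h\ge0}\left(e^{-ht}\Big\{1+\frac{\sigma^2}{b^2}(\cosh(bh)-1)\Big\}\right)^n,$$
and it is evaluated there in closed form. Our bound is never larger. If $\sigma^2/b^2$ is below about $2/3$, it also allows the usual finite population correction to be inserted in that closed form.

**Corollary 3.1** *Assume (3). Then $H_{N,n}(t)\le H_n(t,\sigma^2,b)$. If in addition $m\le(N-1)/3$, then every population in $\mathcal P$ satisfies*
$$\mathbb P\{S\ge nt\}\le H_{N,n}(t)\le H_n\Big(t,\ \frac{N-n}{N-1}\,\sigma^2,\ b\Big).$$

The corrected variance is exactly $\operatorname{Var}S/n$. At $t=b$ and for integer $m$, our bound equals $\binom mn/\binom Nn$ and is attained, whereas the bound of [4] is $(m/N)^n$. At other levels, step (1) costs at most a polynomial factor and a shift of $2b$ in the sum.

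**Proposition 3.2** *Assume (3), and let $m$ be an integer. For $0<t\le b$ the three-point population satisfies*
$$\mathbb P\{S\ge nt\}\ge(n+1)^{-2}H_{N,n}(t+2b/n).$$

We do not determine the maximal tail probability itself.

For independent draws, the three-point law is extremal for every function with a convex second derivative. Comparisons for such larger classes of functions go back to Eaton [5]; see also [3]. *They fail here, even under (3).* Take $b=1$, $n=m\ge8$, $N\ge5n$ and $f(s)=(s-m+1)_+^3$. The three-point population has $\mathbb Ef(S)=1/\binom Nn$. The population with $m+1$ pairs $\pm\sqrt{m/(m+1)}$ has $m+1$ samples with $S\ge m-\frac12$. For it,
$$\mathbb Ef(S)\ge\frac{m+1}{8}\Big/\binom Nn,$$
which is larger. Accordingly, our proof uses a property special to the exponential function, in the form of a differential equation.

## 4 The formal proofs and some explanations

By scaling and symmetry we take $b=1$ and $h>0$. We write $y_j=x_j^2$, so that $y_j\in[0,1]$ and $\sum y_j=m$. For formal power series in $\zeta$, define the linear functional
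$$\mathcal L\Big(\sum_l r_l\zeta^l\Big)=\sum_{l=0}^nc_lr_l.$$
Then (2) reads $\mathbb Ee^{hS}=\mathcal L\prod_j(1+\zeta u_j)$. We put $c_l=0$ for $l>n$.

The dependence between the draws enters through the ratios
$$\theta_l=\frac{c_l}{c_{l-1}}=\frac{2(n-l+1)(N-n-l+1)}{(N-2l+2)(N-2l+1)},\qquad1\le l\le n.$$

**Lemma 4.1** *Let $n\ge2$.*

*(a) If $l<n$ and $\theta_l<\frac12$, then $\theta_{l+1}<\theta_l$.*

*(b) The second condition in (3) is equivalent to $\theta_2\le\frac13$. It implies*
$$\frac1{\theta_{l+1}}\ge2+\frac{n-1}{n-l},\qquad1\le l<n.$$

*(c) If $n=M$, then $\theta_l>\frac12$ for all $l$.*

*Proof.* With $d=N-2n$, a direct computation gives
$$(n-l+1)\Big(\frac1{\theta_l}-2\Big)=\frac{d(d+1)}{2(N-n-l+1)}-1.$$
The right side is nondecreasing in $l$, which gives (a). It is negative if $d\le1$, which gives (c).

The inequality $\theta_2\le\frac13$ says that $6(n-1)(N-n-1)\le(N-2)(N-3)$, that is, $6n(N-n)\le N(N+1)$. In that case the displayed quantity is at least $n-1$ for $l=2$, and hence for all $l\ge2$. This gives (b). ∎

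The next lemma is the main step. It says that merging errors of one size into fewer and larger ones, at constant variance, increases the Laplace transform as long as their number is at least the sample size. The number of errors is treated as a real variable.

**Lemma 4.2** *Let $r\ge1$ be an integer and let $k\ge r$ be real. Let $\gamma_1,\dots,\gamma_r>0$ satisfy*
$$\frac{\gamma_l}{\gamma_{l+1}}\ge2+\frac{r-1}{r-l},\qquad1\le l<r. \tag{4}$$
*For $h>0$ put $U=\cosh h-1$ and $\kappa=\frac h2\coth\frac h2$. Put also $\delta_l=\sum_{i=0}^{l-1}1/(k-i)$. Then*
$$\sum_{l=1}^r\gamma_l\binom klU^l\Big(\frac{\kappa l}k-\delta_l\Big)>0. \tag{5}$$

*Proof.* Define $\bar\gamma_0=1$ and
$$\frac{\bar\gamma_{l+1}}{\bar\gamma_l}=\frac{r-l}{3r-1-2l},\qquad0\le l<r.$$
This sequence gives equality in (4), so $\gamma_l/\bar\gamma_l$ is nonincreasing for $l\ge1$.

Since $\kappa>1$ and $\delta_l/l$ increases, there is an $l_0\ge1$ such that the terms of (5) are nonnegative for $l\le l_0$ and negative for $l>l_0$. The sum (5) is therefore at least $\gamma_{l_0}/\bar\gamma_{l_0}$ times the same sum formed with $\bar\gamma$. Call the latter $K(h)$. It suffices to prove $K>0$.

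Let
$$\Phi(h)=\sum_{l=0}^r\bar\gamma_l\binom klU^l.$$
Primes will denote derivatives in $h$. We have $\frac h2(U^l)'=\kappa lU^l$ and $\partial_k\binom kl=\binom kl\delta_l$. Hence
$$K=\frac h{2k}\Phi'-\partial_k\Phi. \tag{6}$$

Introduce the operator
$$Df=f''-\beta f'+rkf,\qquad\beta=\frac{3r+(r+k)U}{\sinh h}.$$
From $(U^l)''=l^2U^l+l(2l-1)U^{l-1}$ we get
$$DU^l=(r-l)(k-l)U^l-l(3r+1-2l)U^{l-1}.$$
By the choice of $\bar\gamma$, these terms cancel in the sum, and $D\Phi=0$. Differentiating this equation in $h$ and in $k$ gives
$$D(h\Phi')=(h\beta)'\Phi'-2rk\Phi,\qquad D(\partial_k\Phi)=\tanh(h/2)\,\Phi'-r\Phi.$$
The terms in $\Phi$ cancel when we form (6), and so
$$2k\,DK=\big[(h\beta)'-2k\tanh(h/2)\big]\Phi'.$$
Since $h\beta=3rh/\sinh h+(r+k)h\tanh(h/2)$, the bracket equals
$$-\,r\,\frac{h(2+\cosh h)-3\sinh h}{\sinh^2h}-(k-r)\,\frac{\sinh h-h}{1+\cosh h}.$$
The first numerator is $\sum_{j\ge2}(2j-2)h^{2j+1}/(2j+1)!$, which is positive; this is the hyperbolic Cusa–Huygens inequality. The second numerator is positive too, and $k\ge r$. As $\Phi'>0$, we conclude that $DK<0$ on $(0,\infty)$.

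We finish with a Sturm comparison. Let $\omega(h)=\exp(-\int_1^h\beta)$. Since $D\Phi=0$,
$$\big(\omega\,\Phi^2\,(K/\Phi)'\big)'=\omega\,\Phi\,DK<0. \tag{7}$$
Both $\Phi'/\Phi$ and $\partial_k\Phi/\Phi$ are rational functions of $e^{-h}$ with finite limits as $h\to\infty$, and the first limit is $r$. Their derivatives are thus $O(e^{-h})$. By (6), $(K/\Phi)'\to r/(2k)>0$.

The function $\omega\Phi^2(K/\Phi)'$ is therefore positive for large $h$. By (7) it is decreasing, so it is positive everywhere. Thus $K/\Phi$ is strictly increasing. It tends to $0$ as $h\downarrow0$, and hence $K>0$. ∎

**Proof of Theorem 2.1(i).** Write $U(v)=\cosh(h\sqrt v)-1$, so that $u_j=U(y_j)$. We raise a level $v$ from $0$ to $1$. At each level, all the pairs with $y_j\le v$ are replaced by a real number of pairs with squared size $v$, keeping the variance fixed. Formally, for $0<v\le1$, put
$$s(v)=\frac1v\sum_{j:\,y_j\le v}y_j,\qquad R_v=\big(1+\zeta U(v)\big)^{s(v)}\prod_{j:\,y_j>v}(1+\zeta u_j),\qquad F(v)=\mathcal LR_v.$$
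For small $v$ we have $F(v)=\mathbb Ee^{hS}$, and $F(1)=G(h)$. When $v$ reaches $y_j$, the factor $1+\zeta u_j$ leaves the product and adds exactly $1$ to the exponent. So $F$ is continuous. We show that it is nondecreasing.

Let $v\in(0,1)$ differ from all the $y_j$. Abbreviate $s=s(v)$, $U=U(v)$ and $\kappa=\frac{h\sqrt v}2\coth\frac{h\sqrt v}2$. Since $vU'(v)=\kappa U$ and $vs'(v)=-s$,
$$vF'(v)=s\,\mathcal L(R_v\Psi),\qquad\Psi=\frac{\kappa\zeta U}{1+\zeta U}-\log(1+\zeta U).$$

Let $J=\{j:y_j>v\}$ and $k=s+|J|$. Because $v\le1$ and all $y_j\le1$, we have $k\ge m\ge n$. For $j\in J$ write $1+\zeta u_j=(1+\zeta U)+\zeta w_j$, where $w_j>0$. Then
$$R_v=\sum_{i\ge0}e_i\big((w_j)_{j\in J}\big)\,\zeta^i(1+\zeta U)^{k-i}.$$
The series $\Psi$ has no constant term, so the terms with $i\ge n$ contribute nothing to $\mathcal L(R_v\Psi)$. For $i<n$ put $r=n-i$ and $k'=k-i\ge r$. Using $(1+\zeta U)^{k'}\log(1+\zeta U)=\partial_{k'}(1+\zeta U)^{k'}$, we find
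$$\mathcal L\big(\zeta^i(1+\zeta U)^{k'}\Psi\big)=\sum_{l=1}^rc_{i+l}\binom{k'}lU^l\Big(\frac{\kappa l}{k'}-\sum_{p=0}^{l-1}\frac1{k'-p}\Big).$$
This is the sum (5) with $\gamma_l=c_{i+l}$, and with $k'$ and $h\sqrt v$ in place of $k$ and $h$. Condition (4) is void if $r=1$. Otherwise it follows from Lemma 4.1(b), since
$$\frac{\gamma_l}{\gamma_{l+1}}=\frac1{\theta_{i+l+1}}\ge2+\frac{n-1}{r-l}\ge2+\frac{r-1}{r-l}.$$
By Lemma 4.2 all these sums are positive. Hence $F'(v)\ge0$, with strict inequality when $s(v)>0$.

This proves $\mathbb Ee^{hS}\le G(h)$, and the inequality is strict if some $y_j$ lies in $(0,1)$. The tail bound follows from (1). ∎

**Proof of Theorem 2.1(ii).** Consider the population with $m+1\le M$ pairs $\pm\sqrt{m/(m+1)}$.

Suppose $n>m$. A sample may then consist of all the positive items together with zeros, because $n\le N-m-1$. Its sum is $\sqrt{m(m+1)}>m$. The three-point population has $S\le m$, so $\mathbb Ee^{hS}>G(h)$ for large $h$.

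Suppose the second condition fails. Then $n\ge2$ and $c_2>c_1/3$. By (2),
$$\mathbb Ee^{hS}=1+\frac{c_1m}2h^2+\Big[\frac{c_2m^2}8+\frac{c_1-3c_2}{24}\sum_jy_j^2\Big]h^4+O(h^6).$$
Our population has $\sum y_j^2<m$, and the three-point population has $\sum y_j^2=m$. So $\mathbb Ee^{hS}>G(h)$ for small $h$. ∎

For Theorem 2.2 we vary two pairs at a time, as Hoeffding did with Bernoulli trials in [7]. We need the shape of one function.

**Lemma 4.3** *There is a strictly decreasing function $\Theta:(0,\infty)\to(0,\frac13)$ with the following property. For all $\vartheta>0$ and $y>0$, the second derivative of $g(y)=\log(1+\vartheta U(y))$ has the sign of $\Theta(h\sqrt y)-\vartheta$.*

*Proof.* With $x=h\sqrt y$ we have
$$\frac{\vartheta h^2}{2g'(y)}=\frac x{\sinh x}+\vartheta x\tanh\frac x2.$$
The derivative of the right side in $x$ is $\frac{\sinh x+x}{1+\cosh x}(\vartheta-\Theta(x))$, where
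$$\frac1{\Theta(x)}=\frac{(\cosh x-1)(\sinh x+x)}{x\cosh x-\sinh x}=1+\frac{\sum_{j\ge1}4^jx^{2j+1}/(2j+1)!}{\sum_{j\ge1}2j\,x^{2j+1}/(2j+1)!}.$$
The ratios $4^j/(2j)$ of the coefficients start at $2$ and strictly increase. Hence $1/\Theta$ strictly increases from $3$. ∎

**Proof of Theorem 2.2.** A maximizer $(y_1,\dots,y_M)$ exists by compactness. For $i\ne j$ put
$$R_{ij}=\prod_{p\ne i,j}(1+\zeta u_p),\qquad\vartheta_{ij}=\frac{\mathcal L(\zeta^2R_{ij})}{\mathcal L(\zeta R_{ij})}>0.$$
With the other coordinates fixed, $\mathbb Ee^{hS}$ is an increasing affine function of $(1+\vartheta_{ij}u_i)(1+\vartheta_{ij}u_j)$. Let $g_{ij}$ be the function of Lemma 4.3 with $\vartheta=\vartheta_{ij}$. Then $(y_i,y_j)$ maximizes $g_{ij}(y_i)+g_{ij}(y_j)$ among the points of $[0,1]^2$ with the same sum.

Let $y_i$ be the largest coordinate. Suppose that two different indices $j,j'$ satisfy $0<y_j,y_{j'}<y_i$, and put $\tau=\Theta(hx_j)<\frac13$. Mass can be moved from $y_i$ to $y_j$, so $g_{ij}'(y_j)\le g_{ij}'(y_i)$. If $\vartheta_{ij}\ge\tau$, then $g_{ij}'$ is strictly decreasing on $[y_j,y_i]$, which is impossible. Therefore $\vartheta_{ij}<\tau$.

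We claim that $\vartheta_{jj'}<\tau$ as well. Write
$$\prod_{p\ne i,j,j'}(1+\zeta u_p)=\sum_le_l\zeta^l,$$
with $e_{-1}=0$, and put
$$t_l=\tau c_l-c_{l+1},\qquad A=\sum_{l\ge1}t_le_{l-1},\qquad B=\sum_{l\ge1}t_le_{l-2}.$$
The inequality $\vartheta_{ij}<\tau$ says that $A+u_{j'}B>0$. The claim says that $A+u_iB>0$. As $u_i>u_{j'}$, it suffices to show $B\ge0$.

Let $l_0$ be the least $l\ge1$ with $t_l>0$; it exists because $t_n>0$. By Lemma 4.1(a), $t_l\ge0$ for all $l\ge l_0$. Suppose $B<0$. Then $A>0$, which forces $e_{l_0-1}>0$. Put $\rho=e_{l_0-2}/e_{l_0-1}\ge0$. By Newton's inequalities the sequence $(e_l)$ is log-concave, and it has no internal zeros. Hence
$$t_l\,(e_{l-2}-\rho e_{l-1})\ge0\qquad\text{for all }l\ge1.$$
Summing gives $B\ge\rho A\ge0$, a contradiction. The claim follows.

Thus $g_{jj'}''(y_j)>0$. Exchanging $j$ and $j'$ gives $g_{jj'}''(y_{j'})>0$. Both coordinates lie in $(0,1)$, so $(y_j,y_{j'})$ cannot be a maximum for its sum. We conclude that at most one coordinate lies strictly between $0$ and the largest one. The maximizer is therefore $P_a$, with $a$ its largest item.

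Now let $n>m$ and $6n(N-n)\le N(N+1)$, and suppose $a<b':=\sqrt{m/n}$. Apply Theorem 2.1(i) with the bound $b'$, for which the parameter $m$ becomes $n$. It shows that the population with $n$ pairs $\pm b'$ has a strictly larger Laplace transform. That population belongs to $\mathcal P$, so $a\ge b'$.

Finally let $n=M$. Then $R_{ij}$ has degree at most $n-2$, so $\vartheta_{ij}$ is a weighted mean of $\theta_2,\dots,\theta_n$. It exceeds $\frac12$ by Lemma 4.1(c). Every $g_{ij}$ is then strictly concave, and all the $y_j$ are equal. ∎

**Proof of Corollary 3.1.** For $0\le l<n$, the ratio of the coefficients of $(\cosh h-1)^{l+1}$ and $(\cosh h-1)^l$ in $G$ is
$$q_l\,\frac{n-l}{l+1},\qquad q_l=\frac{2(N-n-l)(m-l)}{(N-2l)(N-2l-1)}.$$
Hence $G(h)\le(1+q(\cosh h-1))^n$ with $q=\max q_l$. We have $N-n-l\le N-2l-1$ and $(m-l)/(N-2l)\le m/N$. So $q\le2m/N=\sigma^2$.

If $m\le(N-1)/3$, put $\varepsilon=l/(N-1)<\frac13$. Then
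$$\frac{q_l}{q_0}=\frac{(1-\frac l{N-n})(1-\frac lm)}{(1-\frac{2l}N)(1-\frac{2l}{N-1})}\le\frac{(1-\varepsilon)(1-3\varepsilon)}{(1-2\varepsilon)^2}\le1.$$
Thus $q=q_0=\sigma^2(N-n)/(N-1)$. ∎

**Proof of Proposition 3.2.** Put $x=nt\in(0,n]$. Let $\alpha=(\alpha_+,\alpha_-,\alpha_0)$ count the sampled items equal to $1$, $-1$ and $0$, so that $S=\alpha_+-\alpha_-$. Call $\alpha$ an *$h$-mode* if it maximizes
$$e^{h(\alpha_+-\alpha_-)}\binom m{\alpha_+}\binom m{\alpha_-}\binom{N-2m}{\alpha_0}$$
subject to $\alpha_++\alpha_-+\alpha_0=n$. By symmetry, some $0$-mode has $S\le0$. For large $h$ the only mode is $(n,0,0)$.

Let $h$ be the least nonnegative value at which some mode has $S\ge x$. By continuity, or by symmetry if $h=0$, another $h$-mode has $S<x$.

The maximized expression is a product of log-concave functions of the three coordinates. If two different modes are each moved one unit exchange towards the other, the product of their values does not decrease, so both remain modes. Any two $h$-modes are thus joined by a chain of $h$-modes along which $S$ changes by at most $2$ per step. Hence some $h$-mode has $x\le S<x+2$.

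There are at most $(n+1)^2$ triples, so
$$G(h)\le(n+1)^2e^{h(x+2)}\,\mathbb P\{S\ge x\}.$$
This gives the assertion. ∎
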